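# Two-step proofs with context-free families of ZX-diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-ESG rewrite patterns are pairs of context-free graph grammars which describe infinite families of equations between string diagrams. We ask how many rewrite steps a proof needs when such patterns serve as axioms. For the Clifford+T ZX-calculus, we construct one sound pattern such that two diagrams, each containing a wire, denote the same tensor if and only if both are obtained from a common diagram in a single step. The pattern is linear and uses no auxiliary node labels, and the common diagram has size polynomial in that of an ordinary derivation. We also show that no finite set of sound patterns proves all these equations in one step, and that applying finitely many rules in parallel can require logarithmically many steps.

## 1 Introduction

A string diagram is a network of nodes joined by wires, some of which may have free ends. An equation between diagrams is proved by rewrite steps, each replacing one side of an axiom by the other inside a larger diagram. A prominent example is the ZX-calculus [4], whose diagrams denote linear maps on qubits. Its Clifford+T fragment has finitely many node labels and a complete set of axioms [10].

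Axioms often come in infinite families. Simple ones can be written with !-boxes [11]. Kissinger and Zamdzhiev [12] introduced *B-ESG rewrite patterns*, in which two context-free grammars generate the two sides of an equation in step, and which can describe chains and cliques of any size. Zamdzhiev [15, 16] developed rewriting of the grammars themselves, and Miller-Bakewell [13] reduced the soundness of certain !-box equations to finitely many instances.

That work concerns which families can be expressed, transformed and checked. We ask what such families do to the *length* of proofs. One step with a pattern can replace many ordinary steps, for example by collapsing a long chain. One would expect the gain to be limited, because a context-free grammar cannot even generate all square grids. In fact the length drops to two.

We construct a single sound pattern $P$ such that, for all Clifford+T diagrams $D_1,D_2$ which each contain a wire,
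$$[\![D_1]\!]=[\![D_2]\!]\quad\Longleftrightarrow\quad D_1\leftarrow_P M\rightarrow_P D_2\ \text{ for some diagram } M.$$
Every instance of $P$ is a true equation of the same calculus, whether or not it occurs in one of these proofs. We know of no earlier bound on the number of steps that is independent of the equation.

The diagram $M$ is a grid of layers which computes a large signed sum. We can cut it open after every even layer or after every odd layer. Either cutting leaves a chain of ladders, which a grammar can generate. In one cutting, all terms of the sum cancel except one that draws $D_1$. In the other, all terms cancel except one that draws $D_2$. The main task is to arrange that every cancellation can be seen within two adjacent layers.

Checking even and odd steps separately is a classical device. Baker and Book [1] use it to obtain every recursively enumerable language from the intersection of two linear languages. There, each grammar may accept nonsense that the other rejects, whereas our two steps must each be sound on their own. We also borrow the representation of sums by controlled diagrams [9], the view of matrix product operators as weighted automata [6], and Feynman's clock register [7].

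Section 2 fixes definitions. Section 3 introduces rows, from which layers are made, and shows that certain equations between them can be checked by finite automata. Section 4 encodes a derivation by rows, and Section 5 builds the pattern. Section 6 proves that one step is not enough, and that the patterns which [12] derives from single rules give no constant bound.

## 2 Preliminaries

### 2.1 String graphs and B-ESG rewrite patterns

We use the undirected versions of the definitions in [12], with one wire label. A *string graph* has node-vertices, no two of them adjacent, and wire-vertices of degree at most two. A *wire* is a maximal chain of wire-vertices, a *circle* is a closed wire, and a *boundary point* is a free end of a wire. We identify string graphs which differ only in the lengths of their wires.

A *rule* is a pair $(L,R)$ with a common boundary. It rewrites $C[L]$ to $C[R]$ in any context $C$. In particular, $C$ may join boundary points of $L$ to each other.

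A *B-ESG grammar* replaces pairwise non-adjacent non-terminal vertices by graphs. Connection instructions attach the new graph to the old neighbours according to their labels and edge labels. Afterwards, each *encoding edge* is replaced by a fixed connected string graph containing its two endpoints. The conditions of [12] require that:

- node-vertices are adjacent only through encoding edges (N1, N2);
- wire-vertices in a production have degree at most two and receive no connection instructions (W1, W2);
- an edge from a wire-vertex to a non-terminal is passed to exactly one vertex when that non-terminal is replaced (W3, W4).

**Definition 1 (B-ESG rewrite pattern [12]).** A *pattern* is a pair of B-ESG grammars with a bijection between their productions, and with bijections between the non-terminals and between the boundary points of corresponding productions. Its *instances* are the rules obtained by corresponding derivations. We write $\to_P$ for one rewrite by one instance of $P$. A pattern is *linear* if each production has at most one non-terminal.

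### 2.2 ZX-diagrams and derivations

A *diagram* is a string graph with $b\ge0$ numbered boundary points. Its nodes are spiders $Z_\theta$ or $X_\theta$ of any degree, where $\theta^8=1$, or Hadamard nodes $H$ of degree two. These denote
$$|0\cdots0\rangle+\theta|1\cdots1\rangle,\qquad |{+}\cdots{+}\rangle+\theta|{-}\cdots{-}\rangle,\qquad |0{+}\rangle+|1{-}\rangle .$$
Contracting along wires gives a tensor $[\![D]\!]\in(\mathbb C^2)^{\otimes b}$. We regard linear maps as tensors in the standard basis. The size $|D|$ counts nodes and wires. A rule is *sound* if its sides are diagrams with the same tensor, and a pattern is sound if all its instances are.

**Definition 2 (Derivation).** A *split* moves two legs of a spider to a new spider of the same colour with $\theta=1$, and joins the two spiders by a wire. For a finite set $\mathcal R$ of sound rules, an *$\mathcal R$-derivation* is a sequence of splits and rewrites by $\mathcal R$, each used in either direction.

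Put $\mathbb K=\mathbb Z[\frac12,e^{i\pi/4}]$. We need two results of Jeandel, Perdrix and Vilmart [10, Proposition 10 and Theorem 1].

- **Universality.** Every tensor on qubits with entries in $\mathbb K$ is denoted by a diagram.
- **Completeness.** For some finite set $\mathcal R$ of sound rules, any two diagrams with the same tensor are joined by an $\mathcal R$-derivation.

Their axioms include two of unbounded arity, spider fusion and colour change. Both reduce to finitely many rules and splits. For fusion, split off the external legs and remove parallel wires one at a time by splitting a pair off at both ends. Then fuse the two small spiders and undo the splits. For colour change, split the spider into a tree of small spiders, change each colour, cancel adjacent Hadamard nodes and undo the splits.

### 2.3 Regular languages and rational series

A language of words is regular if and only if it is definable in monadic second-order logic, or MSO [3].

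The *rational series* over a finite alphabet form the smallest ring of non-commutative power series over $\mathbb Z$ which contains the letters and is closed under $a\mapsto a^*=\sum_{k\geq0}a^k$ for $a$ without constant term. By the Kleene–Schützenberger theorem [2], $\Theta$ is rational if and only if its coefficients have the form
$$\Theta(a_0\cdots a_k)=v\,\mu(a_0)\cdots\mu(a_k)\,v' \tag{2.1}$$
for integer matrices $\mu(a)$ and integer vectors $v,v'$. In particular, the restrictions of a rational series to words of even length and of odd length are rational.

## 3 Rows

**Definition 3 (Row).** A *tile* is a finite list of transitions, each with a left state, a right state, an input bit, an output bit and a weight in $\mathbb K$. A tile may also lack its input or its output. A *row* is a word of tiles. A *run* chooses one transition from each tile, so that the first left state is $0$ and neighbouring states agree. Its weight is the product of the chosen weights. The row denotes the matrix whose entries are the total weights of the runs with given input and output. A row is *plain* if all weights are $\pm1$.

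Rows of equal length are composed by the product construction, whose runs are the compatible pairs of runs. A picture consisting only of wires, cut into columns, gives a plain row whose states are the values on the wires crossing between columns. We call this a *wiring row*.

**Definition 4 (Node row).** A *node row* has states $0,1$ and no inputs. Its tiles are the following, given by their transition matrices.

| tile | output $0$ | output $1$ |
|---|---|---|
| blank | $\mathrm{diag}(1,1)$ | $0$ |
| Z-leg | $\mathrm{diag}(1,0)$ | $\mathrm{diag}(0,1)$ |
| X-leg | $\mathrm{diag}(1,1)/\sqrt2$ | $\mathrm{diag}(1,-1)/\sqrt2$ |
| header $\theta$, with $\theta=0$ or $\theta^8=1$ | $(1,1)^{T}(1,\theta)$ | $0$ |

A header starts a *segment*, which lasts until the next header or the end of the row. The row denotes the tensor product of its segments, with $|0\rangle$ at blanks and headers. A segment with header $\theta\ne0$ denotes $Z_\theta$ if all its legs are Z-legs, and $X_\theta$ if all are X-legs. With header $1$ and one leg of each kind it denotes $H$. With header $0$ and no legs it denotes the scalar $1$.

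We read a tuple of rows of equal length as one word over tuples of tiles.

**Lemma 1.** Fix a finite set of tiles and a number $c$. The following conditions define regular languages.

(a) The rows $P_1,\dots,P_c$ are plain, each has at most $c$ runs with any given input and output, and $\sum_jP_j=0$.

(b) The rows $P_1,\dots,P_c$ are plain and $\nu_1,\dots,\nu_c$ are node rows. Each $P_j$ has at most $c$ runs with any given output, and the input and output of each run differ in at most $c$ places. Those words $\nu_j$ for which $P_j$ has a run differ pairwise in at most $c$ places. Finally, $\sum_jP_j\nu_j=0$.

*Proof.* A run is described by finitely many sets of positions, and its sign by the parity of the number of negative transitions. An MSO formula can therefore list boundedly many runs, say that there are no others, and compare their signs. This proves (a).

For (b), fix an output string $z$ and list the runs with that output. Call a position exceptional if the input of one of these runs differs there from $z$, or if two of the relevant $\nu_j$ differ there. The number $r$ of exceptional positions is at most $2c^3$. The $z$-entry of $\sum_jP_j\nu_j$ is a signed sum of terms
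$$(1,0)\,M_0T_1M_1\cdots T_rM_r\,(1,1)^T.$$
Here the $T_k$ are tile matrices at the exceptional positions. The $M_k$ are the products over the intervals between them, and are the same in every term.

Up to a non-zero scalar, every product of tile matrices has the form $G$ or $G(1,1)^T(1,\theta)G'$, where $G,G'$ are diagonal with entries in $\{0,\pm1\}$. There are finitely many such matrices, so a finite automaton can determine each $M_k$ up to a non-zero scalar. Rescaling $M_k$ rescales all terms equally. Hence the vanishing of the $z$-entry depends on a bounded amount of MSO-definable data. Quantifying over $z$ proves (b). ∎

## 4 Encoding a derivation

Fix $\mathcal R$. From now on, *bounded* means bounded in terms of $\mathcal R$ alone. Let
$$D_1=D^0,\ D^1,\ \dots,\ D^\ell=D_2$$
be an $\mathcal R$-derivation with $b$ boundary points, where $D_1$ and $D_2$ each contain a wire.

We will draw each $D^t$ with all its nodes in a top layer, followed by layers which permute wires and a bottom layer which joins them in pairs. The permutation will be the same for all $t$.

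### 4.1 Slots

Place a *dummy* node, which is a $Z_1$ of degree two standing for a piece of wire, on each circle and next to each boundary point. Call the legs of nodes *ports*, except for the legs of dummies which end at boundary points. Every other wire is now a pair of ports, which we call a *link*.

Name nodes and ports along the derivation, so that whatever survives a step keeps its name and whatever is created gets a fresh one. In a split or its inverse, the old spider and its unmoved legs survive. Give every node one extra port which is never used. There are $O(|D_1|+\ell)$ ports in total.

Introduce a *slot* for each ordered pair $(a,a')$ of distinct ports, belonging to the node of $a$. The slots $(a,a')$ and $(a',a)$ are *partners*. Introduce also a slot for each boundary point, belonging to its dummy. Number the slots $1,\dots,d$ so that those of each node are consecutive.

Choose permutations $\sigma_1,\dots,\sigma_m$, each the identity, the transposition $(1\,2)$ or the cyclic shift, such that $\sigma_m\cdots\sigma_1$ sends each pair of partners to a pair $\{2j-1,2j\}$ and sends the boundary slots, in order, to the last $b$ places. Bubble sort gives $m=O(d^2)$. By adding an identity if necessary, make
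$$n=m+1+2d\equiv b\pmod 2.$$
Let $F_0$ be the map on $d$ qubits which applies the cap $\langle00|+\langle11|$ to these pairs $\{2j-1,2j\}$ and keeps the last $b$ qubits.

Our rows have $n$ columns. First come $m+1$ *clock* qubits, and then a *mark* qubit and a *data* qubit for each slot. For $x\in\{0,1\}^d$, write $|x;\bot\rangle$ for the basis state with data $x$ and all other qubits zero. Write $|x;s,y\rangle$ if instead the clock has a single one at $s\in\{0,\dots,m\}$ and the marks have ones exactly on the two-element set $y$.

The *active* qubits of $D^t$ are the data qubits of the boundary slots and of both slots of each link. Let $\nu_t$ be the node row with one segment for each node name. Its header is on the first mark qubit of that node, and is $0$ if the node is absent from $D^t$. The appropriate leg tiles are on the active qubits, and all other tiles are blank. Thus $\nu_t$ denotes the tensor product of the nodes of $D^t$, with $|0\rangle$ on the inactive qubits.

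For a two-element set $y$ of slots, let $\kappa_y$ apply $|00\rangle(\langle00|+\langle11|)$ to the data qubits of $y$. For a set $Y$ of partner pairs, put $\kappa_Y=\prod_{y\in Y}\kappa_y$.

**Lemma 2.** For each $t<\ell$, the words $\nu_t$ and $\nu_{t+1}$ differ in boundedly many places, and $\kappa_Y\nu_t=\kappa_Y\nu_{t+1}$ for a set $Y$ of boundedly many partner pairs.

*Proof.* For a rewrite, let $Y$ consist of the links of $D^t$ which meet the match and the links of $D^{t+1}$ which meet its replacement. For a split, take the links at the moved legs before it and the links at the new spider after it. All other links are common to both diagrams, and boundedly many nodes are created or deleted. This proves the first claim.

The operator $\kappa_y$ contracts $y$ if it is a link, and otherwise leaves its state $|00\rangle$ unchanged. So the two vectors are the tensors of $D^t$ and $D^{t+1}$ with all links outside $Y$ cut, padded with zeros. These cut diagrams still differ by the same sound step. ∎

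### 4.2 Moving a contraction through the layers

Applying $\kappa_y$ to partners at the top is harmless, because they are capped at the bottom. We now break this fact into identities between adjacent layers.

The operators defined here vanish on basis states for which no value is given. For $1\le h\le m$, put
$$E_h|x;a\rangle=\begin{cases}|\sigma_hx;\,h,\sigma_hy\rangle&\text{if }a=(h-1,y),\\ |\sigma_hx;\,a\rangle&\text{if $a=\bot$, or $a=(s,y)$ with $s\neq h-1$.}\end{cases}$$
Put $F|x;\bot\rangle=F_0|x\rangle$ and $F|x;s,y\rangle=F_0\kappa_y|x\rangle$. For $0\le h\le m$, put
$$\begin{aligned}
\Delta^1_h|x;s,y\rangle&=|x;s,y\rangle-|x;s+1,\sigma_{s+1}y\rangle&&\text{if }h\le s<m,\\
\Delta^2_h|x;s,y\rangle&=|x;s,y\rangle-\kappa_y|x;\bot\rangle&&\text{if }s=h,\\
\Delta^3_h|x;s,y\rangle&=|x;s,y\rangle-|x;\bot\rangle&&\text{if $s=m$ and $F_0$ caps $y$.}
\end{aligned}$$
Let $E^1_h=E^3_h$ apply $\sigma_h$ to the data only. Let $E^2_h$ agree with $E_h$ on states with clock $h-1$ and vanish elsewhere. Finally, let $E_0$ and all $E^j_0$ be the identity.

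**Lemma 3.** For $j=1,2,3$ and $1\le h\le m$,
$$E_h\Delta^j_{h-1}=\Delta^j_hE^j_h\qquad\text{and}\qquad F\Delta^j_m=0.$$

*Proof.* For $j=1$ and $s=h-1$, the operator $E_h$ identifies the two terms of $\Delta^1_{h-1}|x;s,y\rangle$, and the right-hand side is also zero. For $j=1$ and $h\le s<m$, and for $j=3$, it only permutes the data of both terms. For $j=2$ and $s=h-1$, use $\sigma_h\kappa_y=\kappa_{\sigma_hy}\sigma_h$. In all other cases both sides vanish.

Next, $\Delta^1_m=0$, and $F\Delta^2_m=0$ by the definition of $F$. Lastly, $F\Delta^3_m=0$ because $F_0\kappa_y=F_0$ whenever $F_0$ caps $y$. ∎

Let $\xi$ be a vector whose clock and marks are zero, and write $\xi[s,y]$ for the result of setting them to $s,y$. For a partner pair $y$, put $y_s=\sigma_s\cdots\sigma_1y$ and consider the sequence
$$\xi,\quad \xi[m,y_m],\quad \xi[m-1,y_{m-1}],\quad\dots,\quad \xi[0,y],\quad \kappa_y\xi.$$
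Its consecutive differences are $-\Delta^3_0\xi[m,y_m]$, then the vectors $-\Delta^1_0\xi[s,y_s]$, and finally $\Delta^2_0\xi[0,y]$.

With $Y$ as in Lemma 2, use such sequences to go from $\nu_t$ to $\kappa_Y\nu_t$. Pass to the equal vector $\kappa_Y\nu_{t+1}$, and use reversed sequences to reach $\nu_{t+1}$. Doing this for all $t$ gives vectors $\phi_1=\nu_0,\dots,\phi_K=\nu_\ell$, with $K=O(1+\ell(m+1))$, and vectors $\chi^j_k$ such that
$$\phi_k=\phi_{k+1}+\sum_j\Delta^j_0\chi^j_k\qquad(k<K). \tag{4.1}$$
Each of these vectors is presented as $P\nu_t$. Here $P$ is zero or, up to sign, applies boundedly many $\kappa_y$ and changes the clock and marks from zero to a fixed value. Each equation (4.1) involves at most two node rows, and these are consecutive.

### 4.3 Hiding the unused wires

The diagram $D_i$ uses only some of the $n$ qubits. The others must be drawn in a way that leaves no extra nodes or circles, so we thread them into one of its wires.

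Fix $i\in\{1,2\}$. Let $I_h$ be the image under $\sigma_h\cdots\sigma_1$ of the active qubits of $D_i$. It is non-empty because $D_i$ has a wire, and $|I_h|\equiv b\equiv n\pmod2$. Let $p$ be its first position, and let $j_1<\dots<j_{2r}$ be the positions outside it. Define three maps:

- $J_h$ pads the qubits $I_h$ with $|0\rangle$ at all other positions.
- $A_h$ pads them instead with cups on $(j_1,j_2),\dots,(j_{2r-1},j_{2r})$.
- $B_h$ maps all $n$ qubits to the qubits $I_h$. It has caps on $(p,j_1),(j_2,j_3),\dots,(j_{2r-2},j_{2r-1})$, leads input $j_{2r}$ to output $p$, and passes the rest of $I_h$ straight through.

Then $J_h^TJ_h=1$. Moreover, $B_hA_h$ is the identity *as a diagram*: one wire zigzags through all the unused positions, and there are no circles.

We have $E_hJ_{h-1}=J_h\Sigma_h$, where $\Sigma_h$ permutes the active wires by $\sigma_h$. Put $\Sigma_0=1$. The map $FJ_m$ also consists only of wires, since a cap on an inactive pair contributes the scalar $1$.

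### 4.4 The array

Put $N=K+1+m$ and $h(k)=\max(0,k-K-1)$. We define layers $0,\dots,N+1$. Each layer holds one row for each letter of a fixed alphabet of *modes*.

In the table, $i\in\{1,2\}$ and $j\in\{1,2,3\}$. We abbreviate $h=h(k)$ and $h'=h(k-1)$, and put $\psi_1=\nu_0$ and $\psi_2=\nu_\ell$. For a mode with index $i$, the maps $A,B,J,\Sigma$ are those of $D_i$. Outside the listed layers, the row of a mode has no transitions.

| layers | modes and their rows |
|---|---|
| $k=0$ | $\mathsf s_i=A_0J_0^T\psi_i,\quad \mathsf u_i=\psi_i,\quad \mathsf o=\lvert0^n\rangle$ |
| $1\le k\le N$ | $\mathsf w_i=A_h\Sigma_hB_{h'},\quad \mathsf c_i=A_h\Sigma_hJ_{h'}^T,\quad \mathsf x_i=J_h\Sigma_hJ_{h'}^T$ |
| $1\le k\le N$ | $\mathsf e=E_h,\quad \mathsf e_j=E^j_h,\quad \mathsf d_j=E_h\Delta^j_{h'},\quad \mathsf z=\lvert0^n\rangle\langle0^n\rvert$ |
| $1\le k\le K$ | $\mathsf p_1=\phi_k\langle0^n\rvert,\quad \mathsf p_2=\psi_2\langle0^n\rvert$ |
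| $1\le k<K$ | $\mathsf q_j=\chi^j_k\langle0^n\rvert$ |
| $k=K$ | $\mathsf t=\psi_2\langle0^n\rvert$ |
| $k=N+1$ | $\mathsf g_i=FJ_mB_m,\quad \mathsf f=F$ |

The modes of layer $0$ are *initial*, those of layer $N+1$ are *final*, and the others are *middle* modes. On layers $k,k+1$, a word $ab$ denotes row $a$ of layer $k$ *followed by* row $b$ of layer $k+1$. The *relations* are the following equations.
$$\mathsf s_i\mathsf w_i=\mathsf u_i\mathsf c_i,\qquad \mathsf c_i\mathsf w_i=\mathsf x_i\mathsf c_i,\qquad \mathsf c_i\mathsf g_i=\mathsf x_i\mathsf f,\qquad \mathsf x_i\mathsf e=\mathsf x_i\mathsf x_i \tag{R1}$$
$$\mathsf u_i\mathsf x_i=\mathsf o\mathsf p_i,\qquad \mathsf p_1\mathsf e=\mathsf z\mathsf p_1+\mathsf t\mathsf e+\sum_j\mathsf q_j\mathsf d_j,\qquad \mathsf p_2\mathsf e=\mathsf z\mathsf p_2+\mathsf t\mathsf e \tag{R2}$$
$$\mathsf d_j\mathsf e=\mathsf e_j\mathsf d_j,\qquad \mathsf d_j\mathsf f=0,\qquad \mathsf p_i\mathsf f=0 \tag{R3}$$

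We say that the relations are *$c$-certified* on two layers if Lemma 1 applies to them as follows, after deleting any common factor $\langle0^n|$.

- The equations (R2) satisfy condition (b).
- The equations (R1) and (R3) satisfy condition (a). For $\mathsf s_i\mathsf w_i=\mathsf u_i\mathsf c_i$ and $\mathsf p_i\mathsf f=0$, we first delete the node row common to all terms.

**Lemma 4.** There are a finite set of tiles and a number $c$, depending only on $\mathcal R$, such that the array can be written with these tiles and the relations are $c$-certified on any two consecutive layers. Moreover, the rows $\mathsf s_i\mathsf w_i^N\mathsf g_i$ draw the diagram $D_i$, when dummies are drawn as wires.

*Proof.* Tiles may depend on their column. In particular, clock column $s$ can record $\sigma_{s+1}$ and the comparison of $s$ with $h$ and $m$. After reading the clock, a row needs only bounded memory to count the marks, perform a transposition or cyclic shift, and apply boundedly many $\kappa_y$. For the shift, it guesses the bit which wraps around and checks it later.

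So all the operators above, apart from the node rows, are composites of plain rows over a fixed tile set. We can choose these with at most two runs for each input and output. In $A_h$, $B_h$, $\Sigma_h$ and $FJ_m$, boundedly many wires cross each gap between columns. We therefore take $\mathsf w_i$ and $\mathsf g_i$ to be wiring rows.

The equations (R1) follow from $B_hA_h=J_h^TJ_h=1$ and $E_hJ_{h'}=J_h\Sigma_h$. The equations (R3) follow from Lemma 3 and from $N>K$. In each product, the input leaves boundedly many choices for the string between the two layers. When the product contains $B_hA_h$, this is because there are no circles. Otherwise it is because the first operator sends a basis state to a combination of at most two basis states. Thus condition (a) holds.

The first equation of (R2) says that $J_0J_0^T\psi_i=\psi_i$. For the other two, $\mathsf e$ is the identity on layers $1,\dots,K+1$. They hold by (4.1) for $k<K$, by $\phi_K=\psi_2$ for $k=K$, and trivially for $k>K$. In each non-zero term, the operator applied to the node row can change only boundedly many fixed positions. Together with Lemma 2, this gives condition (b).

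Finally, straightening the zigzags in $\mathsf s_i\mathsf w_i^N\mathsf g_i$ leaves the nodes of $D_i$, followed by the permutation and by caps which restore exactly its links. ∎

## 5 The two-step rewrite pattern

We first show that the relations connect the two drawings of Lemma 4 in a way that is independent of the array. Let $W_i=\mathsf s_i\mathsf w_i\mathsf w_i^*\mathsf g_i$, a rational series in the modes.

**Lemma 5.** There is a rational series $\Theta$ such that, for $i=1,2$, the series $\Theta-W_i$ is a finite sum of products $\alpha r\beta$. In each product, $r$ is the difference of the two sides of a relation, and $\alpha$ is supported on words of length congruent to $i$ modulo $2$.

*Proof.* In the ring of rational series, write $\equiv$ for congruence modulo the two-sided ideal generated by the relations. For letters $a,u,v$, we have the standard identity
$$au^*-v^*a=v^*(au-va)u^*. \tag{5.1}$$
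So $au\equiv va$ implies $au^*\equiv v^*a$. By (R1) and the first equation of (R2),
$$W_i\equiv\mathsf u_i\mathsf c_i\mathsf w_i^*\mathsf g_i\equiv\mathsf u_i\mathsf x_i^*\mathsf c_i\mathsf g_i\equiv\mathsf u_i\mathsf x_i^*\mathsf x_i\mathsf f\equiv\mathsf u_i\mathsf x_i\mathsf e^*\mathsf f\equiv\mathsf o\mathsf p_i\mathsf e^*\mathsf f .$$
By (5.1) and $\mathsf p_i\mathsf f\equiv0$, the last series is congruent to $\mathsf o\mathsf z^*(\mathsf p_i\mathsf e-\mathsf z\mathsf p_i)\mathsf e^*\mathsf f$. By (R3), we have $\mathsf d_j\mathsf e^*\mathsf f\equiv\mathsf e_j^*\mathsf d_j\mathsf f\equiv0$. Hence (R2) gives
$$W_1\equiv\mathsf o\,\mathsf z^*\,\mathsf t\,\mathsf e\,\mathsf e^*\,\mathsf f\equiv W_2.$$

Thus $W_1-W_2$ is a finite sum of products $\alpha r\beta$ with $\alpha,\beta$ rational. Splitting each $\alpha$ into its odd and even parts gives $W_1-W_2=V_1+V_2$, where $V_i$ is rational and has the required form for $i$. Take $\Theta=W_1-V_1=W_2+V_2$. ∎

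Fix $\Theta$ with a representation (2.1), and fix the tiles and the number $c$ of Lemma 4. Our grammar will not check that distant layers fit together, so we need a class of objects wider than arrays.

**Definition 5 (Valid chain).** A *layer* assigns a row to each mode, all with the same length and the same input and output positions. For $i\in\{1,2\}$, an *$i$-chain* is a sequence of layers $0,\dots,N+1$, with $N\ge1$, in which layers $k$ and $k+1$ are composable whenever $k\equiv i\pmod2$. Such a pair is a *block*. A first or last layer left over is a block by itself. The chain is *valid* if the following conditions hold.

- **V1.** Layer $0$ has no inputs. Initial modes have transitions only in layer $0$, final modes only in layer $N+1$, and middle modes only in between. Within these layers, the rows have the following forms:
  - $\mathsf o$ and $\mathsf z$ are as in the table;
  - $\mathsf u_1,\mathsf u_2$ are node rows, and $\mathsf s_1,\mathsf s_2$ arise from them as in the table, with $I_0$ the set of leg positions;
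  - $\mathsf p_1,\mathsf p_2,\mathsf q_j,\mathsf t$ are presented as $P\nu\langle0\cdots0|$, with $P$ plain and $\nu$ a node row;
  - all other rows are plain.
- **V2.** The rows $\mathsf w_i$ and $\mathsf g_i$ are wiring rows. Every leg of $\mathsf u_i$ lies in a segment. Each segment is annotated as a spider, a Hadamard node, a dummy or an absent node, in agreement with its tiles. In the diagram which $\mathsf s_i\mathsf w_i^N\mathsf g_i$ draws, with layers composed only within blocks, every wire has an end on the boundary.
- **V3.** The relations are $c$-certified on every block of two layers.

We read a chain as a word by listing its blocks in order, each column by column, and marking where blocks begin.

A valid chain $\gamma$ determines a rule $(L(\gamma),R(\gamma))$. The right side $R(\gamma)$ is the diagram in V2. The left side is the following tensor network.

1. In each layer, merge the rows into one whose states are pairs (mode, state), where transitions keep the mode fixed. Sum over the state at its right end.
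2. At the left end of each layer, put a tensor which, for each mode $a$, supplies the state $(a,0)$ and acts as $\mu(a)$ on two further indices.
3. Join these further indices from layer to layer, and close the two ends with $v$ and $v'$. We call this path the *spine*.
4. Compose the two layers of each block, and leave all other inputs and outputs open.

Only finitely many different tensors occur, all over $\mathbb K$. Encode their indices in binary and fix a diagram for each, by universality. By inserting $Z_1$ nodes of degree two, we may assume that these diagrams have no circles and that each boundary point has its own adjacent node. Substituting them into the network gives $L(\gamma)$.

**Lemma 6.** The valid chains form a regular language, and the rule of every valid chain is sound.

*Proof.* Conditions V1 and V2 are MSO-definable, since they involve only the forms of tiles, parities and the tracing of wires through columns. Condition V3 is regular by Lemma 1.

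Write $[a]_k$ for the matrix of mode $a$ in layer $k$. By construction,
$$[\![L(\gamma)]\!]=\sum_{a_0,\dots,a_{N+1}}\Theta(a_0\cdots a_{N+1})\bigotimes_{\text{blocks }(k,k+1)}[a_{k+1}]_{k+1}[a_k]_k,$$
where a block of one layer contributes $[a_k]_k$. This expression is linear in $\Theta$.

Let $\gamma$ be an $i$-chain, and consider a summand $\alpha r\beta$ of $\Theta-W_i$ from Lemma 5. The two letters of $r$ always lie on layers $k,k+1$ with $k\equiv i$. These layers form a block, so the summand contributes zero by V3. We may therefore replace $\Theta$ by $W_i$. Its only word of length $N+2$ is $\mathsf s_i\mathsf w_i^N\mathsf g_i$, which contributes $[\![R(\gamma)]\!]$. ∎

**Lemma 7.** There is a linear B-ESG rewrite pattern without encoding edges whose instances are the rules of the valid $1$-chains and $2$-chains.

*Proof.* We use edge labels as *registers*. A wire end is held in a register if its wire-vertex is joined to the non-terminal by an edge with that label.

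A *slice* is a production body consisting of nodes, wires of two wire-vertices each, and at most one non-terminal. Each end of a new wire is free, attached to a new node, or put in a register. For each register already in use there is exactly one connection instruction. It either attaches the contents of that register to one new node or passes them to a register of the new non-terminal. Slices satisfy N1, N2 and W1–W3. They satisfy W4 if non-terminal labels record the registers in use.

We derive the rule of a valid chain $\gamma$ with one pair of slices for each column.

- The left slice creates the nodes of $L(\gamma)$ in that column, counting the spine as part of the first column of a block. Wires leading to later columns wait in registers.
- Each wire of $R(\gamma)$ is created whole, in the first column which it visits.
- If an end of this wire is a boundary point, the left slice creates the corresponding boundary wire at the same moment. The inner end of the latter waits in a register until its node is created.
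- If an end of this wire is a leg, it waits until the column of its leg tile and then joins the register of the current segment. The node of that segment is created in the last column of the segment.

Corresponding slices then have corresponding boundary points. Apart from the spine, the encoded states and the current segment, a register is in use at a gap only for an end of a wire of $R(\gamma)$ which crosses that gap. So boundedly many registers suffice, and all pairs of slices come from a finite alphabet.

Let $\zeta$ be any word over this alphabet of the same length as $\gamma$. The statement that $\zeta$ derives $(L(\gamma),R(\gamma))$, creating each node in the column specified above, is MSO-definable in $(\gamma,\zeta)$. Indeed, there are boundedly many nodes per column, and a boundary point is identified by its adjacent node in $L(\gamma)$. Following a wire through tiles or registers is a reachability condition. The wires on the left are compared at nodes of bounded degree, and those on the right at their boundary points, which exist by V2.

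By Lemma 6 and closure under projection, the words $\zeta$ which derive the rule of some valid chain in this way form a regular language. Take a finite automaton for it whose states record the registers in use. Use its states as non-terminals, and turn each transition into a pair of productions with fresh vertex names. A transition which ends a word gives productions without a non-terminal. This is the required pattern. ∎

**Theorem 1.** For every finite set $\mathcal R$ of sound rules there is a sound linear B-ESG rewrite pattern $P$, without encoding edges, with the following property. If $D_1$ and $D_2$ each contain a wire and are joined by an $\mathcal R$-derivation of length $\ell$, then
$$D_1\leftarrow_PM\rightarrow_PD_2$$
for a diagram $M$ of size $O((|D_1|+\ell)^9)$.

*Proof.* Let $P$ be the pattern of Lemma 7. It is sound by Lemma 6.

By Lemma 4, the array of the derivation gives a valid $i$-chain $\gamma_i$ for each $i$. For the last clause of V2, note that no block contains a circle, and that wires leaving nodes run down to the outputs of the first block.

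Let $M$ be built like $L(\gamma_i)$, but with *all* consecutive layers composed. This diagram does not depend on $i$. We have $M=C_i[L(\gamma_i)]$, where the context $C_i$ joins the outputs of each block to the inputs of the next. Hence $M\to_PC_i[R(\gamma_i)]$, and the latter diagram is $D_i$ by Lemma 4.

With $s=|D_1|+\ell$, we have $d=O(s^2)$, $n=O(s^4)$ and $N=O(s^5)$. So $|M|=O(nN)=O(s^9)$. ∎

**Corollary 1.** There is a single sound linear B-ESG rewrite pattern $P$ such that two Clifford+T diagrams, each containing a wire, denote the same tensor if and only if both are one-step $P$-reducts of a common diagram.

*Proof.* Apply Theorem 1 to a complete set $\mathcal R$. The converse follows from soundness. ∎

A diagram without wires is a collection of isolated spiders. One further rule can adjoin to it a circle together with a diagram denoting $\frac12$. With this rule, four steps suffice for all true equations.

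## 6 Lower bounds

We first show that two is the least possible number, even for non-linear patterns with encoding edges.

**Theorem 2.** For every finite set of sound B-ESG rewrite patterns, some diagram denotes the same tensor as a single open wire but is not related to it by one rewrite in either direction.

*Proof.* We first observe that the graphs of degree at most six in a B-ESG language have bounded tree-width. Before decoding, the language has bounded clique-width [5]. Decoding does not lower degrees, because each encoding edge is replaced by a connected graph. Graphs of bounded clique-width without a fixed complete bipartite subgraph have bounded tree-width [8]. Replacing edges by graphs from a finite set preserves this.

For $n\ge3$, let $G_n$ be the $n\times n$ toroidal grid of $Z_1$ spiders, with two boundary wires at one spider. It denotes $|00\rangle+|11\rangle$, as does a single wire. Suppose that $G_n=C[L]$, that $C[R]$ is a single wire, and that $[\![L]\!]=[\![R]\!]$. Then $C$ and $R$ have no nodes, so $L$ contains all the spiders.

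The support of each of $[\![L]\!]$ and $[\![R]\!]$ consists of the assignments which are constant on connected components. So the components of $L$ partition the boundary into pairs, as those of $R$ do. The toroidal grid is 4-edge-connected, so a component containing some but not all spiders would have at least four boundary points.

Hence one component contains all the spiders. Its two boundary points lie on the two boundary wires of $G_n$, and so $L$ contains every wire of the grid. Thus $L$ has degree at most six and tree-width at least $n$. For large $n$, it is not a side of any instance of the given patterns. ∎

Kissinger and Zamdzhiev [12, Section 5] obtain a pattern from a single rule by applying that rule inside one production of a grammar. A rewrite by such a pattern applies the rule at several disjoint places. More generally, a *parallel step* over $\mathcal R$ applies any number of its rules, in either direction, at disjoint matches. To bound the number of such steps, we follow faults on wires through rewrites, as Rodatz, Poór and Kissinger [14] do for fault tolerance.

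**Theorem 3.** There are true equations between diagrams of size $O(n)$ and bounded degree which require $\Omega(\log n)$ parallel steps over every finite set of sound rules.

*Proof.* Fix a diagram $Q$ denoting $|0\rangle$. Let $D_n$ consist of $Q$ followed by a chain of $n-1$ trivalent $Z_1$ spiders, and let $D'_n$ consist of $n$ copies of $Q$. Both denote $|0^n\rangle$.

Let $U_r(D)$ be the span of the tensors obtained by inserting arbitrary $2\times2$ matrices at no more than $r$ points on the wires of $D$. Let $c\ge2$ bound the boundary sizes of the rules. We claim that a parallel step from $D$ to $D'$, with $[\![D]\!]\ne0$, gives $U_r(D)\subseteq U_{cr}(D')$.

Insertions outside the matches are kept. A match which contains insertions denotes some tensor on at most $c$ qubits. Its replacement denotes a non-zero tensor, and tensor products of $2\times2$ matrices span all operators. So the first tensor is a linear combination of tensors obtained by insertions at the boundary of the replacement. This proves the claim.

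Inserting a bit flip after $Q$ shows that $|1^n\rangle\in U_1(D_n)$. Every vector in $U_r(D'_n)$ is supported on strings with at most $r$ ones. A proof with $k$ parallel steps therefore has $c^k\ge n$. ∎

## 7 Conclusion and future work

One sound context-free family of equations proves every true equation between Clifford+T diagrams with wires in two steps, at polynomial cost compared with an ordinary derivation. No finite set of such families does so in one step. The theorem does not make proofs easier to find. The step from $D_1$ to $M$ matches arbitrarily many bare wires, so it lies outside the match-exhaustive case for which [12] enumerates matches.

Two questions remain open. First, our construction uses universality to form signed sums of diagrams, and these are not available in the stabiliser fragment. We do not know whether two steps suffice when all diagrams, including those in the pattern, must be stabiliser diagrams. Secondly, our rules contain long ladders, which !-boxes cannot generate. If !-box equations needed more than two steps, this would separate the two formalisms by the length of their proofs.
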